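# The ADI parameter problem for complex spectra is NP-hard to approximate within any constant factor

Claude

*Autonomous unpublished manuscript*

**MSC:** 65F45, 41A20, 68Q17

**Keywords:** Sylvester equation; Factored alternating-direction-implicit iteration; Optimal parameters; Zolotarev problem; Rational approximation; NP-hardness

**Abstract.** The optimal parameters of the alternating-direction-implicit iteration solve a rational min–max problem on two spectra, the third Zolotarev problem. We study its complexity when the spectra are given as lists of $n$ complex rational numbers in total. We prove that approximating the optimal value within any constant factor is NP-hard. Under the Exponential Time Hypothesis, no polynomial time algorithm achieves the factor $n^{c/\log\log n}$, for some $c>0$. The two spectra in these instances are interlaced. The same bounds hold for best complex rational approximation of $\pm1$ data, and for stable Lyapunov equations when the parameters must be selected among the eigenvalues. We also give a deterministic polynomial time scheme whose complex parameters are within a factor $O(n)$ of optimal for any two disjoint spectra, and within a factor 9 for real spectra.

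## 1. Introduction

The reflection of particles from a half-space leads, after discretization, to a nonsymmetric algebraic Riccati equation [1]

$$XCX-AX-XD+B=0. \tag{1.1}$$

Each step of Newton's method or of a fixed-point method for (1.1) requires the solution of a Sylvester equation

$$FX+XG=E. \tag{1.2}$$

Yu, Li and Dong [2] obtained low memory versions of these methods by applying the factored alternating-direction-implicit (FADI) iteration [3] to (1.2). The cost of such a method depends on its parameters, which should solve

$$\min_{f_j,g_j}\ \max_{x\in\sigma(F),\,y\in\sigma(G)}\ \prod_{j=1}^{J}\left|\frac{(g_j-x)(f_j-y)}{(x+f_j)(y+g_j)}\right|. \tag{1.3}$$

They proved that the spectra arising in transport theory lie in real intervals, for which Wachspress's formulas [4] are available. They described the general problem (1.3) as very difficult and referred to heuristics.

Much work has been devoted to the general problem. Starke [5] and Istace and Thiran [6] studied optimal parameters for complex sets. Penzl [7] selected parameters greedily among approximate eigenvalues, and Benner, Li and Truhar [3] extended this strategy to (1.2). Rubin, Townsend and Wilber [8] obtained nearly optimal parameters from Faber rational functions under geometric assumptions on the sets. Trefethen and Wilber [9] gave a practical numerical method based on rational approximation of a sign function. To our knowledge, these works leave open whether an efficient method can come close to the optimum of (1.3) for all spectra.

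In this paper we answer that question. Let the spectra be given explicitly, with $n$ points in total. We obtain the following results.

- For complex spectra, it is NP-hard to approximate (1.3) within any constant factor, even if $J^c$ additional steps are allowed. Under the Exponential Time Hypothesis, the factor $n^{c/\log\log n}$ cannot be achieved in polynomial time. Here $c>0$ is an absolute constant (Theorem 5.1).
- The same two factors are unattainable for best complex rational approximation on a finite set (Corollary 5.2). They are also unattainable for the selection problem underlying Penzl's heuristic, with complex eigenvalues (Theorem 5.3).
- The factor $O(n)$ can be achieved in polynomial time whenever $\sigma(F)$ and $\sigma(-G)$ are disjoint, however close they are. For real spectra the factor is 9, with complex parameters allowed (Theorem 3.3).

The algorithm uses the passage to squared moduli familiar from filter design [10] and a semidefinite relaxation of the kind studied in [11]. Its rounding step is an algorithmic form, with a weaker constant, of Ball's complex plank theorem [12], and follows the idea in [13] of maximizing a product. The hardness proofs start from planar satisfiability [14]. They enlarge a gap by substituting an instance into itself, a device used for longest paths in [15]. The new ingredients are an encoding of Boolean variables by rings of zeros, and a construction of spectra that forces every good rational function to respect this encoding.

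Section 2 reviews the error of the FADI iteration. Section 3 presents the polynomial time scheme. Section 4 constructs the components of the hard instances, and Section 5 proves the hardness theorems.

We use the following notation. The Gaussian integers and rationals are $\mathbb Z[i]$ and $\mathbb Q[i]$. Running time is counted in bit operations, and "poly" is a polynomial in the input length. Zeros and poles are counted with multiplicity. The coefficients of (1.1) do not appear again, and $C$ denotes an absolute constant that may change from line to line.

## 2. The FADI iteration and the min–max problem

After $J$ steps, the FADI approximation $Y^{(J)}$ to the solution of (1.2) satisfies [2,3]

$$Y^{(J)}-X=r(F)\,(Y^{(0)}-X)\,r(-G)^{-1},\qquad r(z)=\prod_{j=1}^J\frac{z-g_j}{z+f_j}.$$

Let $\mathcal X=\sigma(F)$ and $\mathcal Y=\sigma(-G)$ be disjoint. The objective in (1.3) is $\max_{\mathcal X}|r|\cdot\max_{\mathcal Y}|1/r|$. For normal $F$ and $G$, this is exactly the worst error reduction in the Frobenius norm. Its infimum is the Zolotarev number

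$$Z_J=\inf_{\deg p,\,\deg q\le J}\ \max_{\mathcal X}|p/q|\cdot\max_{\mathcal Y}|q/p|, \tag{2.1}$$

where $q\ne0$ on $\mathcal X$ and $p\ne0$ on $\mathcal Y$. Allowing lower degrees does not change the infimum, since leading coefficients can be perturbed.

An instance consists of disjoint nonempty finite sets $\mathcal X,\mathcal Y\subset\mathbb Q[i]$ and an integer $J\le n$, where $n=|\mathcal X|+|\mathcal Y|$. The objective can be evaluated for given parameters. Hardness of approximating $Z_J$ therefore implies hardness of finding nearly optimal parameters.

The Exponential Time Hypothesis (ETH) [16] asserts that, for some $c_0>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{c_0\nu})$.

## 3. A polynomial time scheme for the ADI parameters

If $J\ge\min(|\mathcal X|,|\mathcal Y|)$, the objective is made zero by placing zeros at all of $\mathcal X$ or poles at all of $\mathcal Y$. We assume in this section that $J$ is smaller.

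### 3.1. A convex relaxation

Lagrange's formula gives a computable integer $\Lambda\le2^{\rm poly}$ with the following property. If data of modulus at most 1 are interpolated at $s\le J+1$ of the $n$ points by a polynomial of degree less than $s$, then this polynomial has modulus at most $\Lambda$ at all $n$ points.

Write $\|p\|=\max_{\mathcal X\cup\mathcal Y}|p|$. If $|p|\le|q|$ on $\mathcal X$ and $|q|\le\theta|p|$ on $\mathcal Y$, then $\|p\|\le\Lambda\|q\|\le\Lambda^2\theta\|p\|$. Hence $\Lambda^{-2}\le Z_J\le1$.

Let $a(z)=(1,z,\dots,z^J)^T$. For Hermitian matrices $H_1,H_2$ put $P(z)=a(z)^*H_1a(z)$ and $Q(z)=a(z)^*H_2a(z)$. Consider the convex system

$$H_1\succ0,\quad H_2\succ0,\quad P<Q\ \text{ on }\mathcal X,\quad Q<\theta^2P\ \text{ on }\mathcal Y. \tag{3.1}$$

**Proposition 3.1.** *If $\theta$ is a power of two with $4Z_J<\theta\le8$, a solution of (3.1) with entries in $\mathbb Q[i]$ can be found in polynomial time.*

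**Proof.** Choose $p,q$ with $|p|\le|q|/2$ on $\mathcal X$ and $|q|\le\theta|p|/2$ on $\mathcal Y$. Scale them so that the largest of the $n$ values of $|p|+|q|$ is 1. Put $\tau=1/(100\Lambda^3)$ and $\theta'=\min(\theta,1)$.

One of the intervals $(\tau^{j+1},\tau^j]$, $0\le j\le n$, contains none of these values. At most $J$ points have $|p|+|q|\le\tau^{j+1}$, since otherwise $\|p\|,\|q\|\le\Lambda\tau$. Add interpolation polynomials to $p$ and $q$ so that, at these points, $(p,q)=(0,\tau^{j+1})$ in $\mathcal X$ and $(p,q)=(\tau^{j+1},0)$ in $\mathcal Y$. All values change by at most $2\Lambda\tau^{j+1}\le\theta'\tau^j/50$.

At the other points we had, before the change, $|q|-|p|\ge\tau^j/3$ in $\mathcal X$ and $\theta|p|-|q|\ge\theta'\tau^j/3$ in $\mathcal Y$. Thus, after the change, $P=|p|^2$ and $Q=|q|^2$ satisfy the scalar inequalities of (3.1) with margin $2^{-\rm poly}$. Add $2^{-\rm poly}I$ to the corresponding matrices. This shows that the solutions of norm at most $2^{\rm poly}$ contain a ball of radius $2^{-\rm poly}$.

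Evaluation and Gaussian elimination give an exact polynomial time separation oracle for (3.1). Given such an oracle and such radii, the ellipsoid method finds a solution in polynomial time [17, Ch. 3]. □

### 3.2. Rounding to a rational function

**Proposition 3.2.** *Given $H_1\succ0$ with entries in $\mathbb Q[i]$, one can compute in polynomial time a polynomial $p$ of degree at most $J$ such that*

$$\tfrac1{100}\sqrt{P}\le|p|\le2\sqrt{nP}\qquad\text{on }\mathcal X\cup\mathcal Y.$$

**Proof.** In this proof, vectors carry the inner product $\langle x,y\rangle=y^*H_1x$ and its norm. Scale the $n$ vectors $a(z)$ by powers of two to obtain $v_1,\dots,v_n$ with $1/2<\|v_i\|\le1$. The function

$$\Phi(y)=\sum_i\log|\langle y,v_i\rangle|^2-\|y\|^2$$

is at most $n\log n$. Start from $H_1^{-1}(1,0,\dots,0)^T$, scaled in the same way, so that $\Phi\ge-{\rm poly}$. Apply the following two moves as long as possible.

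If $\|y\|^2>4n$, replace $y$ by $y/2$. This increases $\Phi$ by at least $3n-n\log4>1$.

If $|\langle y,v_k\rangle|<1/100$, consider the polynomial $\pi(\zeta)=\prod_i\langle y+\zeta v_k,v_i\rangle$. On $|\zeta|=1$ its $k$-th factor has modulus at least $0.24$. The maximum principle, applied to the product of the other factors, gives $\max_{|\zeta|\le1}|\pi|\ge24|\pi(0)|$. By Bernstein's inequality, some $\zeta\in(8n)^{-1}\mathbb Z[i]$ with $|\zeta|\le1$ has $|\pi(\zeta)|\ge19|\pi(0)|$. Find it by search and replace $y$ by $y+\zeta v_k$. This increases $\Phi$ by at least $2\log19-1.02>1$.

The process stops after polynomially many moves, and all numbers keep polynomial length. At the end, $p(z)=\langle a(z),y\rangle$ has the required bounds. □

### 3.3. The algorithm and its guarantee

**Algorithm 1.** Parameters for arbitrary disjoint spectra.

Inputs: $\mathcal X,\mathcal Y,J$. Outputs: $f_j,g_j\in\mathbb Q[i]$.

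1. For each power of two $\theta\in[\Lambda^{-2},8]$, run the method of Proposition 3.1 up to its time bound. Keep the solution with the smallest $\theta$.
2. If the spectra are real, factor $P=|p|^2$ and $Q=|q|^2$ on the real line. Otherwise obtain $p$ from $H_1$ and $q$ from $H_2$ by Proposition 3.2.
3. Perturb vanishing leading coefficients. Return approximations $g_j$ to the zeros of $p$ and $-f_j$ to the zeros of $q$.

**Theorem 3.3.** *Algorithm 1 runs in deterministic polynomial time. The objective (1.3) at its output is at most $CnZ_J$, and at most $9Z_J$ if $\mathcal X\cup\mathcal Y\subset\mathbb R$.*

**Proof.** By Proposition 3.1, step 1 gives $\theta\le8Z_J$. In the general case, Proposition 3.2 gives $|p/q|\le200\sqrt n$ on $\mathcal X$ and $|q/p|\le200\sqrt n\,\theta$ on $\mathcal Y$. In the real case, $P$ and $Q$ are positive polynomials of degree $2J$ on $\mathbb R$. The factorizations therefore exist, and the objective is below $\theta$.

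In both cases $|p|,|q|\ge2^{-\rm poly}$ at all $n$ points. Precision $2^{-\rm poly}$ in steps 2 and 3 thus changes the objective by a factor at most $9/8$. Polynomial zeros can be computed to this precision in polynomial time [18]. □

## 4. Components of the hard instances

We first encode a formula in a polynomial whose zeros are restricted to a finite set. We then enlarge the resulting gap. Finally, we show how spectra can impose upper and lower bounds on the modulus of a rational function.

### 4.1. A polynomial problem with a fixed gap

A 3-SAT formula can be converted in polynomial time into an equisatisfiable one whose variable–clause graph is planar [14]. Replace each variable vertex by a tree of maximal degree three, preserving planarity. The resulting graph can be drawn in polynomial time on a grid of polynomial size, with its edges as internally disjoint grid paths [19].

Enlarge the drawing by the factor 4. Let $V$ consist of the points of $2\mathbb Z[i]$ on the drawing, except the clause vertices, and put a Boolean variable at each $v\in V$. Tie consecutive variables by two 2-clauses expressing equality. On each edge that represents a negated literal, let one tie express inequality instead. At each clause vertex, require that some variable at distance 2 be true. This *lattice formula* is satisfiable exactly when the original one is. We write $s_v=-1$ for true and $s_v=1$ for false.

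**Lemma 4.1.** *There are absolute constants $m\in4\mathbb N$ and $\kappa>0$ with the following property. Put $\phi(z)=\operatorname{Re}(e^{i\pi/4}z^{-m})$. Each lattice clause has a point $t\in\mathbb Q[i]$, at distance less than $1/10$ from a point of $\mathbb Z[i]\setminus V$, and a rational number $b_t$ such that*

$$\sum_{v\in V}s_v\phi(t-v)\ \begin{cases}\le b_t-\kappa&\text{if the clause is satisfied},\\ \ge b_t+\kappa&\text{otherwise.}\end{cases}$$

*The points $t$ are distinct. Their offsets from $\mathbb Z[i]$ and the numbers $b_t$ come from a fixed finite list.*

**Proof.** Since $\phi(iz)=\phi(z)$, we may suppose that a 2-clause has its variables at $o\pm1$. Take $t=o+i\tan\alpha$ with $\alpha=j\pi/(2m)$ and $j\in\{0,1,2,3\}$. The coefficients of the two variables are

$$\cos^m\alpha\,\cos(\pi/4\pm j\pi/2).$$

They have the common modulus $a=\cos^m\alpha/\sqrt2$, and the four values of $j$ give all four sign patterns. Choose the pattern of the falsifying assignment. At a clause vertex, take the vertex itself as $t$. Its variables all have the coefficient $a=2^{-m}/\sqrt2$.

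The variables of a clause with $\ell$ literals now contribute $\ell a$ if it is false, and at most $(\ell-2)a$ if it is true. The sum of $|t-v|^{-m}$ over all farther points of $2\mathbb Z[i]$ is $o(a)$ as $m\to\infty$. Fix $m$ so that it is at most $a/4$ and $\tan\alpha<1/10$. Move $t$ slightly to a rational point, and take $b_t$ close to $(\ell-1)a$. □

Let $\rho\le1/20$ be a small positive rational constant, fixed in the next proof. Define

$$S=\{v+\rho\zeta:\ v\in V,\ \zeta^{2m}=i\},\qquad q(z)=\prod_{v\in V}(z-v)^m,\qquad k=m|V|.$$

We call the points of $V$ *centers* and those of $S$ *sites*. An assignment defines the *proper function*

$$h(z)=\prod_{v\in V}\Big(1+\frac{s_ve^{i\pi/4}\rho^m}{(z-v)^m}\Big)=\frac{p(z)}{q(z)}, \tag{4.1}$$

where $p$ is monic with $k$ simple zeros in $S$. There is an integer $C_1$, independent of $\rho$ and the formula, such that $|h|\le1+C_1\rho^m$ at distance at least $1/10$ from $V$.

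The set $T$ of *tests* has two parts.

- It contains the points $t$ of Lemma 4.1, with weights $w(t)=1+b_t\rho^m$.
- It contains a fixed pattern of rational points on each circle $|z-v|=1/10$, $v\in V$, with gaps at most $\rho^m$. Their weight is $w=1+C_1\rho^m$.

**Proposition 4.2.** *For suitable absolute constants $\rho,\gamma\in(0,1)$, all weights lie in $[1/2,2]$ and the following statements hold.*

(i) *If the formula is satisfiable, some proper function has $|h|\le w$ on $T$.*

(ii) *If it is unsatisfiable, every monic $p$ of degree $k$ with zeros in $S\cup T$ has $|p(t)/q(t)|\ge(1+\gamma)w(t)$ for some $t\in T$.*

(iii) *Let $h,\tilde h$ be proper and $0<s\le1$. Then $|h/\tilde h|\le C/s$ at distance at least $s$ from $S$. Moreover, $s/C\le|h|\le Cs^{-m}$ at distance at least $s$ from $S\cup V$.*

**Proof.** Until $\rho$ is fixed, all constants are independent of $\rho$. At a clause test, a proper function satisfies

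$$|h(t)|=1+\rho^m\sum_vs_v\phi(t-v)+O(\rho^{2m}).$$

Lemma 4.1 therefore gives (i) for small $\rho$. It also gives (ii) when $p/q$ is proper, with $\gamma$ a small multiple of $\rho^m$. To complete (ii), it suffices to show that $h=p/q$ is proper whenever $|h|\le1+2C_1\rho^m$ at all circle tests.

Let $M_0$ be the maximum of $|h|$ outside the discs $|z-v|<1/10$. It is attained on one of their boundaries. The function $(z-v)^mh$ is analytic and bounded by $M_0$ in $|z-v|\le1$. Cauchy's estimate gives $|h'|\le CM_0$ on $|z-v|=1/10$. Hence $M_0\le1+2C_1\rho^m+CM_0\rho^m$, and so

$$\log M_0\le C\rho^m. \tag{4.2}$$

Every zero and pole lies within $1/10$ of a Gaussian integer $o$. Let $h_o$ be the product of the linear factors of $p/q$ that belong to $o$. Call $o$ *good* if $o\notin V$ and $h_o=1$, or if $o\in V$ and $h_o$ is a factor of the form in (4.1). Otherwise call it *bad*.

The function $u=\log M_0-\log|h|$ is nonnegative and harmonic in $1/10<|z-o|<9/10$. Let $\mu_o$ be its minimum on $|z-o|=1/3$. Harnack's inequality gives $|h'/h|=|\nabla u|\le C\mu_o$ on this circle. Consequently

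$$\frac1{2\pi i}\oint_{|z-o|=1/3}(z-o)^j\,\frac{h'}{h}\,dz=O(\mu_o),\qquad 0\le j\le m. \tag{4.3}$$

We claim that, for any fixed $A$ and sufficiently small $\rho$, the inequality $\mu_o\le A\rho^m$ forces $o$ to be good. For $j=0$ the integral is an integer, so it vanishes. This settles the case $o\notin V$.

For $o\in V$ there are then exactly $m$ zeros near $o$, and their first $m$ power sums about $o$ are $O(\rho^m)$. By Newton's identities, their monic polynomial in $z-o$ has lower coefficients $O(\rho^m)$. The zeros are thus within $O(\rho)$ of $o$, so they are sites. The $j$-th power sum is now $\rho^j$ times a number from a finite set independent of $\rho$, and it must vanish for $1\le j<m$. The polynomial is therefore $(z-o)^m\pm e^{i\pi/4}\rho^m$. This proves the claim.

The product of the good factors equals 1 at infinity, and its modulus is $\exp(O(\rho^m))$ on every circle $|z-o|=1/3$. Let $h_{\rm bad}$ be the product of the bad factors. Then $h_{\rm bad}(\infty)=1$. On the circle about a bad point, (4.2) and the claim give

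$$\log|h_{\rm bad}|\le C\rho^m-\mu_o<(C-A)\rho^m,$$

where $C$ does not depend on $A$. Take $A=C+1$ and then fix $\rho$. If there were a bad point, the maximum principle outside these circles would give $|h_{\rm bad}(\infty)|<1$. Hence $h$ is proper, and (ii) follows.

For (iii), the factors of (4.1) with $|z-v|\ge1$ have a product of modulus between $1/C$ and $C$. At most one factor remains. Its numerator $(z-v)^m\pm e^{i\pi/4}\rho^m$ has modulus between $s/C$ and $C$, and its denominator cancels in $h/\tilde h$. □

We now divide all points by an integer of polynomial size, so that they lie in $|z|\le1/4$. Proposition 4.2 remains valid. Choose an integer $N$, polynomial in the size of the formula and larger than a sufficiently large absolute constant, such that:

- $k,|S|,|T|\le N$ and $T\subset N^{-1}\mathbb Z[i]$;
- distinct points of $V\cup S\cup T$ are at least $1/N$ apart.

### 4.2. Amplification of the gap

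Fix an integer $d\ge1$, put $L=N^{3d}$, and let $0<\delta\le L^{-3}$. We define configurations $I_0,\dots,I_d$. The configuration $I_0$ is a single *leaf* at 0, of weight 1. The configuration $I_{j+1}$ consists of one copy of the centers and sites, together with $t+\delta I_j$ for every $t\in T$. Its leaf $t+\delta z$ has weight $w(t)w(z)$.

All points lie in $|z|\le1/3$. A copy at depth $\ell$ has a *local coordinate* $\zeta$, given by $z=z_0+\delta^{\ell}\zeta$, in which its centers and sites are $V$ and $S$.

Let $q_j$ be the product of $(z-v)^m$ over all centers of $I_j$. Put $D_j=\deg q_j$ and $D=D_d$. Then $D\le2N^d$, so $DN\le L$. A proper function of $I_d$ is a product of one proper function for each copy, taken in its local coordinate.

**Proposition 4.3.**

(i) *If the formula is satisfiable, some proper function of $I_d$ has modulus at most $2w$ at every leaf.*

(ii) *Let the formula be unsatisfiable, and let $p$ be monic of degree at most $D$ with zeros at sites or leaves. Suppose that either every copy has exactly $k$ zeros on its own sites, or $\delta\le(2N)^{-D}/4$. Then $|p/q_d|\ge\frac12(1+\gamma)^dw$ at some leaf.*

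**Proof.** We pass inductively from $I_j$ to $I_{j+1}$. We may assume $\deg p=D_{j+1}$, because all distances are below 1 and adding zeros at sites only decreases $|p|$ at the leaves.

Let $n_t$ be the number of zeros in $t+\delta I_j$, and let $p_t$ be their rescaled monic polynomial. At a leaf $z=t+\delta z'$,

$$\Big|\frac{p(z)}{q_{j+1}(z)}\Big|=\delta^{\,n_t-D_j}\,\Big|\frac{p_t(z')}{q_j(z')}\Big|\,R_t(z), \tag{4.4}$$

where $R_t$ collects the factors outside $t+\delta I_j$. Let $p_S$ be the monic polynomial of the zeros in the top copy. Moving $z$ to $t$, and the points of each other $t'+\delta I_j$ to $t'$, changes each factor by $1+O(N\delta)$. Thus

$$R_t(z)=(1+O(L\delta))\,\Big|\frac{p_S(t)}{q(t)}\Big|\prod_{t'\ne t}|t-t'|^{\,n_{t'}-D_j}. \tag{4.5}$$

For (i), use a satisfying assignment in every copy. Then all $n_t$ equal $D_j$, and $R_t\le(1+O(L\delta))w(t)$.

For (ii), suppose first that some $n_t<D_j$. This can happen only under the second hypothesis. Since $R_t\ge(2N)^{-D}$, we get $\delta^{n_t-D_j}R_t\ge4\ge(1+\gamma)w(t)$.

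Otherwise $\hat p=p_S\prod_t(z-t)^{n_t-D_j}$ is a monic polynomial of degree $k$. Proposition 4.2 gives a test with $|\hat p(t)/q(t)|\ge(1+\gamma)w(t)$. In particular $n_t=D_j$, and (4.5) gives $R_t\ge(1-O(L\delta))(1+\gamma)w(t)$.

In both cases the induction continues with $p_t$ by (4.4). The errors of the $d$ levels multiply to $1+O(dL\delta)=1+O(1/L)$, which lies between $1/2$ and 2. □

### 4.3. Prescribing moduli by spectra

Let $c_1,\dots,c_M$ be points at mutual distance at least $\mu$, with intervals $[l_i,u_i]\subset[1/W,W]$. Let $\bar e$ be a bound on degrees. Put $H=128W^2$, and let $0<\varepsilon\le\mu/(C_2(M+\bar e)^3)$ for a large absolute constant $C_2$. Define

$$\mathcal X=\bigcup_i\Big\{c_i,\ c_i+\frac{\varepsilon}{Hu_i}\Big\},\qquad \mathcal Y=\bigcup_i\Big\{c_i+\varepsilon,\ c_i+\varepsilon+\frac{\varepsilon l_i}{H}\Big\}. \tag{4.6}$$

Call $c_i$ *clear* for a rational function if the function has no zero or pole within distance $\mu$ of $c_i$.

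**Proposition 4.4.** *Let $0\le e\le\bar e$ and $1\le K\le W$.*

(i) *Suppose that $r_0$ has degree at most $e$, and that every $c_i$ is clear and satisfies $l_i\le|r_0(c_i)|\le u_i$. Then $Z_{M+e}\le4H^{-2}$.*

(ii) *If $Z_{M+e}<KH^{-2}$, there is a nonzero rational function $r_0$ of degree at most $e$ such that*

$$\frac{l_i}{20\sqrt K}\le|r_0(c_i)|\le20\sqrt K\,u_i\qquad\text{at every clear }c_i .$$

**Proof.** In the coordinate $z=c_i+\varepsilon\zeta$, the four points are $0,a\in\mathcal X$ and $1,1+b\in\mathcal Y$. Here $a=1/(Hu_i)$ and $b=l_i/H$ are at most $1/128$.

(i) Take $r=r_0\prod_i(z-c_i)/(z-c_i-\varepsilon)$. At the four points it equals $r_0(c_i)\zeta/(\zeta-1)$ up to a factor $1+O((M+e)\varepsilon/\mu)$. Hence $|r|\le2/H$ on $\mathcal X$ and $|1/r|\le2/H$ on $\mathcal Y$.

(ii) Put $\eta=\sqrt K/H$. There is a function $r$ of degree at most $M+e$ with $|r|\le\eta$ on $\mathcal X$ and $|1/r|\le\eta$ on $\mathcal Y$. We first arrange that it has a zero and a pole near every $c_i$. Consider the discs $|\zeta|<\Gamma=C(M+\bar e)^2$, where $C$ is large and $C_2$ is much larger still.

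In each disc, $r$ omits at most one of the values $j\eta/M$, $0\le j\le M$. Indeed, suppose it omits two of them, $\alpha_1$ and $\alpha_2$. Then $\chi=(r-\alpha_1)/(r-\alpha_2)$ has no zero or pole in the disc, so $\chi(0)/\chi(1)=1+O((M+e)/\Gamma)$. On the other hand,

$$|\chi(0)-1|\ge\frac{|\alpha_1-\alpha_2|}{2\eta},\qquad|\chi(1)-1|\le2\eta|\alpha_1-\alpha_2|.$$

These give $|\chi(0)-\chi(1)|\ge1/(4M)$ and $|\chi(1)|\le2$, a contradiction.

Some $\alpha\in[0,\eta]$ is therefore a value of $r$ in all $M$ discs. Likewise some $\beta\in[0,\eta]$ is a value of $1/r$ in all of them. The function $\tilde r=(r-\alpha)/(1-\beta r)$ has the same degree as $r$, and it has a zero and a pole in each disc. It satisfies $|\tilde r|\le3\eta$ on $\mathcal X$ and $|1/\tilde r|\le3\eta$ on $\mathcal Y$. Remove the monic linear factors of one zero and one pole from each disc. The remaining function $r_0$ has degree at most $e$.

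Let $c_i$ be clear, put $\lambda=r_0(c_i)$, and let $x,y$ be the coordinates of the removed zero and pole. At the four points, $\tilde r$ equals $\psi(\zeta)=\lambda(\zeta-x)/(\zeta-y)$ up to a factor $1+O((M+e)\Gamma\varepsilon/\mu)$. Hence

$$|\lambda||x|\le4\eta|y|,\qquad|\lambda||a-x|\le4\eta|a-y|,\qquad|1-y|\le4\eta|\lambda||1-x|.$$

The first two inequalities give $|\lambda|\le4\eta(2|y|+1)/a$. Since $\eta^2/a=Ku_i/H\le1/128$, the third then gives

$$|1-y|\le16\eta^2(3|y|+1)/a\le(3|y|+1)/8.$$

Thus $|y|\le2$ and $|\lambda|\le20\eta/a=20\sqrt K\,u_i$. The same argument for $1/\psi(1-\zeta)$ gives $1/|\lambda|\le20\sqrt K/l_i$. □

## 5. Hardness of the parameter problem

### 5.1. Unrestricted parameters

**Theorem 5.1.** *There is an absolute constant $c>0$ such that the following statements hold.*

(i) *For every fixed $K_0>1$, given $\mathcal X,\mathcal Y,J$ and a rational $\theta>0$, it is NP-hard to distinguish*

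$$Z_J\le\theta\qquad\text{from}\qquad Z_{J+\lfloor J^c\rfloor}>K_0\theta.$$

*This holds even when $\mathcal X,\mathcal Y\subset\mathbb Z[i]$ and all their moduli, as well as $1/\theta$, are bounded by a polynomial in $n$ that depends on $K_0$.*

(ii) *Under ETH, no polynomial time algorithm approximates $Z_J$ within the factor $n^{c/\log\log n}$.*

**Proof.** We cover the configuration $I_d$ by fine nets that carry two-sided bounds. Jensen's formula will show that these bounds confine the zeros to the sites.

*Step 1. The instance.* Put $R=L^{11}$ and $\delta=R^{-6}$. Take the $L$ translates $I_d+jR^6$, $0\le j<L$. A proper function now means a product of proper functions of all these translates, so it has degree $LD$. Let $h_0$ be the one with all signs $+1$.

The *window* of a copy is the disc $|\zeta|\le2R^3$. It has distance at least $1/(2N)$ from the sites and centers of every copy other than itself and its descendants, measured in that other copy's coordinate. Its descendants lie within $\delta/3$ of $T$.

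Call a point *admissible* if, in the local coordinate of every copy, it has distance at least $L^{-2}$ from $S$ and at least $R^{-4}$ from $V$. At admissible points every proper function satisfies

$$L^{-3}\le|h/h_0|\le L^3,\qquad L^{-C}\le|h|\le L^C. \tag{5.1}$$

Indeed, the copies in which the point has $|\zeta|\le R^3$ form a chain of length at most $d$. All other copies together contribute a factor $1+O(LD/R^3)$. In each member of the chain except the deepest, $\zeta$ is within $R^{-3}$ of a test, hence at least $1/(2N)$ from $S\cup V$. Proposition 4.2(iii) and $(2CN)^d\le L/2$ now give (5.1).

We prescribe the following points $c_i$ and intervals. The endpoints are rounded outward to powers of two, by factors at most 4.

- In each window take the grid $\delta\mathbb Z[i]$ of the local coordinate, shifted by $\delta^d/2$ in the coordinate $z$. Each admissible grid point gets the interval $[L^{-3}|h_0|,\,L^3|h_0|]$. These are the *net points*.
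- Each leaf gets the interval $[L^{-C},4w]$, with $C\ge1$ as in (5.1).
- Each point $jR^6+R$ gets the interval $[1/2,2]$.

Net points lie in $\delta^d(\mathbb Z[i]+1/2)$, and the other points lie in $\delta^d\mathbb Z[i]$. We may therefore take $\mu=\delta^d/2$. All these points are admissible, and hence clear for proper functions. Their number satisfies $L\le M\le L^C$.

Choose $W\ge L$ and $\mu/\varepsilon$ as sufficiently large powers of two, both at most $L^C$. Define the spectra by (4.6), with

$$\bar e=LD+L-1,\qquad J=M+LD,\qquad\theta=4H^{-2}.$$

All computations take place in a fixed number field and need time $L^{O(1)}$.

*Step 2. Satisfiable formulas.* Use the function of Proposition 4.3(i) in every translate. Near one translate, the others contribute a factor $1+O(LD/R^6)$. Together with (5.1), this shows that all prescribed bounds hold. Proposition 4.4(i) gives $Z_J\le\theta$.

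*Step 3. A counting principle.* From now on let the formula be unsatisfiable, and suppose that $Z_{J+L-1}<KH^{-2}$ with $1\le K\le2^d$. Take $r_0$ of degree at most $\bar e$ from Proposition 4.4(ii), and put $\chi=r_0/h_0$. This function has at most $L^3$ zeros and poles. At every clear net point, $L^{-5}\le|\chi|\le L^5$.

Fix a copy and work in its coordinate. Let $s\ge R^{-5}$, and suppose that the annulus $s/2\le|\zeta-a|\le2Rs$ is admissible and lies in the window. Let $n_a(t)$ be the number of zeros minus the number of poles of $\chi$ in $|\zeta-a|<t$. We claim that

$$n_a\text{ is neither }\ge1\text{ throughout }[s,Rs]\text{ nor }\le-1\text{ throughout }[s,Rs]. \tag{5.2}$$

To see this, choose radii $t_1\in[s,2s]$ and $t_2\in[Rs/2,Rs]$ whose circles have distance at least $s/(3L^3)$ from all zeros and poles of $\chi$. Each point of these circles is within $\delta\le s/R$ of a net point. That net point is clear, because a zero or pole of $r_0$ that cancels in $\chi$ is a site or a center. Between the two points we have $|\chi'/\chi|\le4L^6/s$. So $\big|\log|\chi|\big|\le5\log L+1/2$ on both circles, and Jensen's formula gives

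$$\Big|\int_{t_1}^{t_2}n_a(t)\,\frac{dt}t\Big|\le10\log L+1<\log\frac R4\le\log\frac{t_2}{t_1}.$$

This proves (5.2).

*Step 4. The poles and zeros of $r_0$.* Apply (5.2) at a center with $s=R^{-3}$. Since $1/h_0$ has a zero of order $m$ there, $r_0$ has at least $m$ poles within local distance $R^{-2}$. This accounts for $LD$ poles, and fewer than $L$ remain. Hence some translate has no further pole in its top window. We consider only this translate and move it to the origin.

Let $\alpha$ be a zero of $r_0$ with $|\alpha|\le R^3$. Work in the deepest copy in which it has $|\zeta|\le R^3$. It is then farther than $R^{-3}$ from the origin of each child copy.

If $\alpha$ were within $2R^{-2}$ of a center $v$, then $n_v\ge1$ throughout $[3R^{-2},3R^{-1}]$, contrary to (5.2). Suppose next that $\alpha$ has distance at least $2L^{-2}$ from all sites of this copy. The disc of radius $2R^{-4}$ about $\alpha$ is then admissible and contains no pole of $\chi$. This contradicts (5.2) with $a=\alpha$ and $s=R^{-5}$. Thus every zero in $|z|\le R^3$ is within local distance $2L^{-2}$ of a site.

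In every copy, the annulus $1\le|\zeta|\le R$ is now free of zeros and poles. By (5.2) with $a=0$ and $s=1$, the function $r_0$ has equally many zeros and poles in $|\zeta|<1$. Subtracting the counts of the children shows that every copy has exactly $k$ zeros near its own sites.

*Step 5. The gap.* Move these zeros to their sites and the poles to their centers. This gives a quotient $p/q_d$ that satisfies the first hypothesis of Proposition 4.3(ii). At the leaves and at $z=R$, the move changes the quotient by a factor $1+O(DNL^{-2})$. The zeros and poles outside $|z|\le R^3$ contribute a factor that is constant on $|z|\le R$, up to $1+O(L^3R^{-2})$. At the leaves and at $R$ we therefore have

$$r_0=\lambda\,(1+O(1/L))\,p/q_d$$

with a single constant $\lambda$.

These points are clear. Since $p(R)/q_d(R)=1+O(D/R)$, the lower bound at $R$ gives $|\lambda|\ge1/(C\sqrt K)$. The upper bound at the leaf supplied by Proposition 4.3(ii) gives $|\lambda|(1+\gamma)^d\le C\sqrt K$. Hence $K\ge(1+\gamma)^d/C$. For all sufficiently large $d$ we have proved

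$$\text{satisfiable}\ \Rightarrow\ Z_J\le\theta,\qquad\text{unsatisfiable}\ \Rightarrow\ Z_{J+L-1}\ge\frac{(1+\gamma)^d}{C}\,\theta. \tag{5.3}$$

*Step 6. Choice of $d$.* Since $J\le L^C$, we have $J^c\le L-1$ for a small absolute $c$. For (i), take a constant $d$ with $(1+\gamma)^d>CK_0$. The reduction then runs in polynomial time. The points have a common denominator $L^{O(d)}$, and multiplying by it does not change any Zolotarev number. The polynomial bounds follow from $n=4M\ge L$.

For (ii), take $d=\lceil\sqrt\nu\,\rceil$ for a formula with $\nu$ variables and no repeated clauses. Then $N=\nu^{O(1)}$, so $n$ and the construction time are at most $\exp(Cd\log\nu)$. It follows that $n^{c/\log\log n}\le\exp(2cCd)$. For small $c$ and large $\nu$, this is below the square root of the gap in (5.3). A polynomial time algorithm with this factor would decide 3-SAT in time $2^{o(\nu)}$. □

The third Zolotarev problem is equivalent to approximation of a sign function [6,9]. This gives the following consequence.

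**Corollary 5.2.** *Let $\tau_J$ be the infimum of the maximal error in approximating $-1$ on $\mathcal X$ and $1$ on $\mathcal Y$ by a complex rational function of degree at most $J$. Approximating $\tau_J$ within any constant factor is NP-hard. Under ETH, the factor $n^{c/\log\log n}$ is unattainable in polynomial time for some $c>0$.*

**Proof.** The map $r\mapsto(r+1)/(r-1)$ preserves degree. It turns an approximation with error $\tau\le1$ into a function with $|r|\le\tau$ on $\mathcal X$ and $|1/r|\le\tau$ on $\mathcal Y$. Conversely, it turns a function with such bounds $\eta\le1/2$ into an approximation with error at most $4\eta$. Since $\tau_J\le1$, we get $\sqrt{Z_J}\le\tau_J\le4\sqrt{Z_J}$. Now use (5.3) and Step 6. □

### 5.2. Parameters selected from the spectrum

For a Lyapunov equation one has $G=F^*$ and takes $f_j=\bar g_j$. The objective (1.3) is then the square of $\max_{\mathcal X}|r|$. Penzl's heuristic [7] is a greedy method for a selection problem, whose complex form is

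$$Z_J^{\rm sel}=\min_{g_1,\dots,g_J\in\mathcal X}\ \max_{x\in\mathcal X}\ \prod_{j=1}^J\left|\frac{x-g_j}{x+\bar g_j}\right|.$$

**Theorem 5.3.** *For sets $\mathcal X\subset\mathbb Q[i]$ in the disc $|x-1|\le1/2$, approximating $Z_J^{\rm sel}$ within any constant factor is NP-hard. Under ETH, the factor $n^{c/\log\log n}$, with $n=2|\mathcal X|$, is unattainable in polynomial time for some $c>0$. Both statements hold whether or not parameters may be repeated.*

**Proof.** Use $I_d$ with $\delta=L^{-3}(2N)^{-D}$, and put $\mu=\delta^d$. Let $\mathcal A$ consist of the leaves and of rational approximations, within $\mu$, to the sites. Its $M$ points are at least $\mu$ apart. Rounding the sites changes the values in Proposition 4.3 by a factor $1+O(L\delta)$.

Put $\omega=1$ at the sites and $\omega=1/(w|q_d|)$ at the leaves. Consider monic polynomials $p$ of degree $D$ with zeros in $\mathcal A$. They satisfy $|p|\le1$ on $\mathcal A$. Proposition 4.3 gives the following alternatives.

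- If the formula is satisfiable, some such $p$ with simple zeros has $\omega|p|\le C$ on $\mathcal A$.
- If it is unsatisfiable, every such $p$ has $\omega|p|\ge(1+\gamma)^d/C$ at some leaf.

Let $J=M+D$, $\varepsilon=\mu^{3J}$ and $\Pi(z)=\prod_{a\in\mathcal A}(z-a)$. Give each $a\in\mathcal A$ a partner $a+\varepsilon_a$, where $\varepsilon_a$ is a power of two within a factor 2 of $\varepsilon\omega(a)/|\Pi'(a)|$. Then $\varepsilon_a\le2^{d+1}\mu^{2J}\le\mu/(10J)$. Let $\mathcal X_0$ be the set of these $2M$ points, and let $P$ be monic of degree $J$ with zeros in $\mathcal X_0$.

If some pair contains no zero of $P$, then $\max_{\mathcal X_0}|P|\ge(\mu/2)^J\ge2^d\varepsilon$. Otherwise set aside one zero in each pair. Move each of the other $D$ zeros to the point of $\mathcal A$ in its pair, and let $p$ be their monic polynomial. If $p(a)\ne0$, the pair of $a$ contains exactly one zero of $P$. At its other point, $|P|$ is within an absolute constant factor of

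$$\varepsilon_a|\Pi'(a)|\,|p(a)|,\qquad\text{and hence of}\qquad\varepsilon\,\omega(a)|p(a)|.$$

For an unsatisfiable formula, every $P$ therefore has $\max_{\mathcal X_0}|P|\ge\varepsilon(1+\gamma)^d/C$. For a satisfiable formula, take as zeros all of $\mathcal A$ and the partners of the zeros of the polynomial $p$ in the first alternative. These zeros are distinct, and $\max_{\mathcal X_0}|P|\le C\varepsilon$.

Finally put $\mathcal X=1+\mathcal X_0/J$. Every denominator $|x+\bar g_j|$ lies between $2-1/J$ and $2+1/J$. The objective is thus within an absolute constant factor of $(2J)^{-J}\max_{\mathcal X_0}|P|$. We have obtained the gap $(1+\gamma)^d/C$ in time $N^{O(d)}$. The choices of $d$ in Step 6 complete the proof. □

**Remark.** The spectra (4.6) are interlaced, so Theorem 5.1 makes no claim about spectra separated by a line. Theorem 5.3 covers separated spectra, but it restricts the parameters, and its optimal values are exponentially small. Neither theorem affects the real spectra of the transport equation in [2]. Algorithm 1 is intended as a complexity bound, and we have not tested it numerically. Under ETH, the best polynomial time factor for (1.3) lies between $n^{c/\log\log n}$ and $O(n)$. Its exact order remains open.
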